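# PARALLEL FASTICA WITH INNER ITERATIONS AND SMALL NOISE: QR SEPARATES IN O(log m) SWEEPS WHERE THE POLAR DECOMPOSITION FAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hüper, Shen and Seghouane proposed running one-unit FastICA on all $m$ columns of an orthogonal matrix and reorthogonalising by a QR-decomposition. They proved local convergence, and conjectured that the oscillations they saw under symmetric orthogonalisation come from the polar decomposition. We analyse both algorithms globally when every sweep gives each column sufficiently many FastICA iterations and a small Gaussian perturbation.

Consider any smooth even contrast of polynomial growth, and sources from a fixed finite set of nondegenerate laws with all moments. If one-unit FastICA converges almost everywhere for each subset of the sources, then the QR version separates all sources in $O(\log m)$ sweeps with high probability. This order is optimal in general.

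In two cases no convergence hypothesis is needed, and $O(\log m)$ iterations per column suffice for noise of inverse polynomial size. One is the kurtosis contrast with kurtoses bounded away from zero and infinity. The other is the tanh or Gauss nonlinearity with identically distributed non-Gaussian scale mixtures of Gaussians having four moments. In both cases the randomly started polar version, with probability tending to one, misses a third of the sources and oscillates for $\exp(m^c)$ sweeps. The results tolerate small sampling errors. They do not cover a single iteration per sweep.

## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers $m$ independent signals from their linear mixtures. One-unit FastICA [2],[3] finds one signal, so a full separation by deflation takes $m-1$ consecutive stages, each with its own passes over the data.

The parallel algorithms of Hüper, Shen and Seghouane [1] are meant to extract all signals at once. They are proved to do so near a solution, see also [4]. Far from a solution it is unclear whether anything is gained. Two columns may approach the same source, and Gram-Schmidt then disturbs every later column, so the sources might still be found one after another. The experiments in [1] also show that extra FastICA iterations per column help the QR version but harm the symmetric version, which oscillates. The authors conjecture that the polar decomposition is responsible.

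We answer both questions for the algorithms with many iterations per column and a small Gaussian perturbation. The perturbation may be read as a model of rounding, or added on purpose.

* Theorem 4.1 transfers almost everywhere convergence of one-unit FastICA to the QR version, with a bound on the number of sweeps.
* Theorem 4.2 shows that this bound is $O(\log m)$ in the three settings of Section 3. In the first two, $O(\log^2m)$ passes over the data suffice for inverse polynomial noise and accuracy. The saving over deflation is in consecutive passes, not in total arithmetic.
* Theorem 4.3 shows that in the same two settings, for large $m$, the polar version fails. This confirms the conjecture of [1] in this regime.

The noise and the inner iterations are essential to our proofs, and the number of sweeps needed with one iteration per column remains open. Theorem 4.3 concerns the polar algorithm as formulated in [1]. It does not apply to textbook symmetric FastICA, which takes one unnormalised step per sweep [5],[6].

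The closest complexity results come from tensor decomposition. The power method of [8] is sequential. For randomly started orthogonalised iterations, in a model that also allows nonorthogonal factors, the bound of [9] is at least linear in the number of components. The simultaneous methods of [10],[11] use a separate initialisation by matrix subspace iteration. Parallelism can also be obtained by other algorithms, such as recursive spectral splitting [12] or many independent restarts followed by removal of duplicates. The algorithm studied here has only $m$ units, detects no duplicates and locks no columns. Our analysis is related in spirit to that of parallel greedy matching [13].

We use the whitened model $w=As$, where $A$ is orthogonal and the $m\ge2$ sources $s_a$ are independent, centred and of unit variance. The algorithms commute with orthogonal changes of coordinates, so we take $A=I$. The demixing matrices are then the signed permutation matrices.

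## 2. ALGORITHMS

Write $[m]=\{1,\dots,m\}$. For $U\subset[m]$ let $S_U$ be the unit sphere of $\mathbb R^U=\operatorname{span}\{e_a:a\in U\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a smooth even contrast $G$, one-unit FastICA is the map

$$\psi=h/\|h\|,\qquad h(x)=\mathbb E[G'(x^\top s)s]-\mathbb E[G''(x^\top s)]\,x .$$

We assume that $h$ may be differentiated twice under the expectation and that the sources are *nondegenerate*, i.e., $\mathbb E[s_aG'(s_a)-G''(s_a)]\ne0$. By independence, $\psi$ preserves each $S_U$, $\psi(e_a)=\pm e_a$ and $\mathrm D\psi(e_a)=0$, see [4].

The basin $B_a$, consisting of the points whose iterates approach $\{\pm e_a\}$, is therefore open. Put $\tau(x)=a$ for $x\in B_a$. Fix $\rho\in(0,1]$ such that each $B_a$ contains all unit vectors whose angle $\theta$ with the axis $\mathbb Re_a$ satisfies $\tan\theta\le\rho$.

To allow for finite samples, the algorithms use $\hat\psi=\hat h/\|\hat h\|$. Here $\hat h$ is any odd $C^1$ map with $\|\hat h-h\|+\|\mathrm D\hat h-\mathrm Dh\|\le\varepsilon$ on the unit sphere. Let $r$ be the number of iterations per column and $\eta$ the noise level.

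**Algorithm 2.1** *(polar version)*

1. *Initialise $X^{(0)}\in O_m$. Set $k=0$.*
2. *Draw a new $m\times m$ matrix $\Gamma$ with independent standard Gaussian entries. Compute $\widehat X=[\hat\psi^r(x_1^{(k)}),\dots,\hat\psi^r(x_m^{(k)})]+\eta\Gamma$.*
3. *Set $X^{(k+1)}=(\widehat X\widehat X^\top)^{-1/2}\widehat X$.*
4. *Increase $k$ by one and return to 2.*

**Algorithm 2.2** *(QR version) Proceed as in Algorithm 2.1, but in step 3 factor $\widehat X=QR$, where $R$ has positive diagonal, and set $X^{(k+1)}=Q$.*

One pass through steps 2 and 3 is a *sweep*. For $\eta>0$ the matrix $\widehat X$ has full rank almost surely. In [1] the QR version does not iterate the last column, which affects only the sign of that column.

Our hypothesis is the one that deflation needs as well.

**(H)** *For every nonempty $U\subset[m]$, almost every point of $S_U$ lies in one of the basins.*

It can fail for some contrasts and sources [7]. Under (H), let $\pi_U$ be the law of $\tau(x)$ for $x$ uniform on $S_U$. This is a probability measure on $U$.

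Some sources may hide others until they have been removed. To measure this, call $U_0\supset U_1\supset\dots\supset U_k$ a *chain of length $k$* if $\pi_{U_{i-1}}(U_{i-1}\setminus U_i)\ge1/16$ for all $i$. Let $H(U)$ be the greatest length of a chain with $U_0\subset U$, and call $D=H([m])$ the *depth*. The function $H$ is monotone. Putting $U$ in front of a chain shows that

$$U'\subset U,\quad\pi_U(U\setminus U')\ge1/16\quad\Longrightarrow\quad H(U')\le H(U)-1.\tag{1}$$

## 3. EXAMPLES

We consider three settings. Constants $c,C>0$ may depend on the fixed data of the setting, but not on $m$.

**Example A.** $G(y)=y^4/4$, and the kurtoses $\kappa_a=\mathbb Es_a^4-3$ have moduli in a fixed compact subinterval of $(0,\infty)$. Their signs are arbitrary. Put $c_a=(|\kappa_a|/\min_b|\kappa_b|)^{1/2}$, so that $1\le c_a\le\Lambda$ for a constant $\Lambda$.

**Example B.** $G(y)=\log\cosh y$ or $G(y)=-e^{-y^2/2}$. The sources share the law of $\sqrt V g$, where $g$ is standard Gaussian and $V\ge0$ is independent of $g$ and nonconstant, with $\mathbb EV=1$ and $\mathbb EV^2<\infty$. Laplace and Bernoulli-Gaussian sources are included. Put $c_a=\Lambda=1$.

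**Example C.** $G$ is smooth and even, with derivatives of polynomial growth. Each source has one of $L$ fixed nondegenerate laws with all moments finite, and (H) is assumed.

In each example the first two derivatives of $h$ are bounded on the unit ball independently of $m$. This is because the relevant moments of $v^\top s$ are bounded uniformly over $\|v\|\le1$, by Rosenthal's inequality. Since $\mathrm D\psi(e_a)=0$, the map $\pm\psi$ contracts by a factor $1/4$ on a ball of constant radius about $e_a$. In particular $\rho$ can be chosen independent of $m$.

In Example A with bounded eighth moments, polynomially many samples give inverse polynomial $\varepsilon$ with high probability. This follows from Chebyshev's inequality applied to the coefficients of $\hat h-h$.

Let $t(x)$ be the ratio of the second largest to the largest of the numbers $c_a|x_a|$.

**Lemma 3.1** *In Examples A and B, $\tau(x)=\arg\max_ac_a|x_a|$ whenever $t(x)<1$. Hence (H) holds. Let $0<\mu\le1/(Cm)$ and $\varepsilon\le\mu/(Cm^{3/2})$. Then there are unit vectors $u_a$ with $\|u_a-e_a\|\le C\varepsilon$ such that, for $0<\zeta<1$,*

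$$t(x)\le1-\mu,\quad r\ge C\log\frac1{\mu\zeta}\quad\Longrightarrow\quad\min_\pm\|\hat\psi^r(x)\pm u_{\tau(x)}\|\le\zeta .$$

PROOF. Let $a$ be the maximising index and $t=t(x)<1$. We claim that $a$ is also the maximising index for $\psi(x)$ and that

$$|h_a(x)|\ge cm^{-3/2},\qquad t(\psi(x))\le t-ct(1-t).\tag{2}$$

In Example A we have $h_b=\kappa_bx_b^3$ [3]. Thus $t(\psi(x))=t^3$, and the claim follows.

In Example B we have $G''(y)=\int_0^\infty\cos(\sqrt{2v}\,y)f(v)\,dv$, with $f>0$ and $\int(1+v)f<\infty$. Indeed, the two Fourier transforms are proportional to $z/\sinh(\pi z/2)$ and $z^2e^{-z^2/2}$. Put $\phi(u)=\mathbb Ee^{-uV}$ and $q=1+\phi'/\phi$. Gaussian integration by parts gives

$$h_b=x_b\,\mathbb E[(V_b-1)G''(x^\top s)]=-x_b\beta_b,\qquad\beta_b=\int_0^\infty q(vx_b^2)\prod_i\phi(vx_i^2)\,f(v)\,dv .$$

Here $q(0)=0$ and $q\le1$. The derivative $q'$ is the variance of an exponential tilt of $V$, so it is positive and continuous on $[0,\infty)$. Hence $q(u)\le Cu$ everywhere, and $q'\ge c$ on $[0,1]$. By Jensen's inequality the product lies in $[e^{-v},1]$. It follows that

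$$cx_b^2\le\beta_b\le Cx_b^2,\qquad\beta_a-\beta_b\ge c(x_a^2-x_b^2).$$

One step therefore divides the ratio $t_b=|x_b/x_a|$ by at least $1+c(1-t_b)$. This proves (2), and with it the first assertion.

Replacing $h$ by $\hat h$ adds at most $Cm^{3/2}\varepsilon$ to the bound on $t(\psi(x))$. While $\mu\le t\le1-\mu$, the bound remains valid with $c/2$ in place of $c$. After $O(\log(1/\mu))$ steps we have $t\le\mu$, and the iterate lies, up to sign, in the contraction ball about $e_a$. On that ball $\pm\hat\psi$ contracts by $1/2$ towards a fixed point $u_a=e_a+O(\varepsilon)$. □

**Lemma 3.2** *In all three examples, $D\le C\log m$.*

PROOF. In Examples B and C, the map $\psi$ commutes with permutations of sources having the same law. So $\pi_U$ is constant on the members of each such class that lie in $U$. Every step of a chain must then remove at least one sixteenth of what is left of some class. Hence $D\le L(1+16\log m)$, with $L=1$ in Example B.

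In Example A take independent standard Gaussians $g_a$ and put $F(U)=\mathbb E\max_{a\in U}c_a^2g_a^2$, an empty maximum being zero. The maximising index has law $\pi_U$, and $F([m])\le C\log m$.

The $\chi_1^2$ law has decreasing hazard rate. Thus, for $y\ge0$,

$$\mathbb P(c_a^2g_a^2\le y+z\mid c_a^2g_a^2>y)\le\mathbb P(c_a^2g_a^2\le z)\le\sqrt z .$$

Let $y$ be the maximum of the other variables and sum over $a$. This shows that the gap between the two largest values is at most $z$ with probability at most $\sqrt z$. With $z=2^{-10}$, each step of a chain lowers $F$ by at least $z(1/16-\sqrt z)=2^{-15}$. □

A small example shows that Algorithm 2.1 can fail even for $r=1$ and $\eta=\varepsilon=0$. Take Example A with $m=2$ and positive kurtoses of ratio $\lambda$. A rotation by $\theta\in(0,\pi/2)$ is mapped to the rotation by

$$\tfrac12\left[\arctan(\lambda^{-1}\tan^3\theta)+\arctan(\lambda\tan^3\theta)\right].$$

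The fully mixed state $\theta=\pi/4$ is fixed, with derivative $6\lambda/(1+\lambda^2)$. It attracts when $\lambda>3+2\sqrt2$.

## 4. GLOBAL CONVERGENCE

After the inner iterations each column points at one source, and only collisions matter. QR gives a contested source to the earliest column and turns the others into random vectors. These may displace later columns in the next sweep, but we shall see that collisions move to the right at a geometric rate. The polar decomposition gives each contender an equal share of the source, and that share pulls it back to the same source.

**Theorem 4.1** *Assume (H). Let $\delta,\omega\in(0,1)$, and let every column of $X^{(0)}$ lie in a basin, as is true for almost every start. Put*

$$T=\lceil C_\rho\log m+4D+\log_2(1/\delta)\rceil,$$

*where $C_\rho$ depends only on $\rho$. There are $\eta_0>0$ and a function $r_0$, depending on all these data, with the following property. If $\varepsilon\le\eta_0$, $0<\eta\le\eta_0$ and $r\ge r_0(\eta)$, then with probability at least $1-\delta$ the iterate $X^{(T)}$ of Algorithm 2.2 is within $\omega$ of a signed permutation matrix in the Frobenius norm.*

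**Theorem 4.2** *In Examples A, B and C, $T=O(\log(m/\delta))$. In Examples A and B, for a Haar distributed start and $\delta=1/m$, one may take $\eta_0=\omega m^{-C}$ and $r_0(\eta)=C\log(1/\eta)$. Here the probability includes the choice of the start.*

**Theorem 4.3** *In Example A or B, run Algorithm 2.1 from a Haar distributed start, with $\varepsilon\le m^{-C}$, $0<\eta\le m^{-C}$ and $r\ge C\log(1/\eta)$. With probability tending to one as $m\to\infty$, the following hold simultaneously for all $1\le k\le\exp(m^c)$.*

*(a) Each source $a$ in a set of at least $m/3$ sources, not depending on $k$, satisfies $\max_j|e_a^\top x_j^{(k)}|\le m^{-1/3}$.*

*(b) For at least $m/3$ columns, the lines spanned by $x_j^{(k)}$ and $x_j^{(k+1)}$ make an angle greater than $45^\circ$.*

### 4.1. Basins on a random subsphere

Orthogonality makes the columns dependent. The next lemma controls this dependence whatever the shape of the basins. It uses the singular values of the spherical Radon transform, cf. [14], in the manner of Klartag and Regev [15].

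**Lemma 4.4** *Let $n=N+d$ with $N\ge2$. Partition $S^{n-1}$, up to a null set, into $n$ symmetric sets of normalised measures $p_a$. Let $E$ be a uniformly distributed subspace of dimension $N$, and let $p_a(E)$ be the normalised measures of these sets within the unit sphere of $E$. Then*

$$\mathbb E\sum_a|p_a(E)-p_a|\le\min\left\{\sqrt{\frac{2d}N},\ \ 3\sqrt{\frac nN}\,\max_ap_a^{1/4}+\frac{\sqrt{3n}}N\right\}.$$

PROOF. We may assume $d\ge1$. Let $f$ be the indicator of the $a$-th set, with spherical harmonic expansion $\sum_kf_{2k}$. Given $E$, let $y,y'$ be independent and uniform on its unit sphere. Their joint law is rotation invariant, so the Funk-Hecke formula gives

$$\mathbb E\,p_a(E)^2=\mathbb Ef(y)f(y')=\sum_k\lambda_k\|f_{2k}\|_2^2,\qquad\lambda_k=\mathbb EP_{2k}(y^\top y').$$

Here $P_{2k}(t)={}_2F_1(-k,k+\frac n2-1;\frac{n-1}2;1-t^2)$ is the normalised Gegenbauer polynomial. The $i$-th moment of $1-(y^\top y')^2$ is $(\frac{N-1}2)_i/(\frac N2)_i$, where $(\cdot)_i$ is the rising factorial. The Pfaff-Saalschütz summation [16, Section 2.2] yields

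$$\lambda_k={}_3F_2\Big(-k,\,k+\tfrac n2-1,\,\tfrac{N-1}2;\ \tfrac{n-1}2,\,\tfrac N2;\ 1\Big)=\frac{(d/2)_k\,(1/2)_k}{((n-1)/2)_k\,(N/2)_k}.$$

This sequence is nonincreasing, with $\lambda_1=d/(N(n-1))\le1/N$ and $\lambda_2\le3/N^2$. Since $\mathbb Ep_a(E)=p_a$, we obtain $\operatorname{Var}p_a(E)\le\lambda_1p_a$. The first bound follows from $\sum_a\sqrt{p_a}\le\sqrt n$.

Gaussian hypercontractivity gives $\|f_2\|_4\le3\|f_2\|_2$ for the quadratic form $f_2$. By homogeneity the same inequality holds on the sphere. Hölder's inequality then gives $\|f_2\|_2^2=\int ff_2\le3p_a^{3/4}\|f_2\|_2$. Hence $\operatorname{Var}p_a(E)\le9\lambda_1p_a^{3/2}+\lambda_2p_a$, which proves the second bound. □

### 4.2. A Markov chain on labellings

A *labelling* is a map $\sigma:[m]\to[m]$ from columns to sources. Column $j$ is a *repeat* if $\sigma(j)=\sigma(i)$ for some $i<j$, and a *holder* otherwise. Let $d_j$ be the number of repeats before $j$, and put

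$$N_j=m-j+1,\qquad U_j=[m]\setminus\{\sigma(i):i<j\}.$$

Then $|U_j|=N_j+d_j$.

Form a matrix $M$ whose $j$-th column is $e_{\sigma(j)}$ for a holder and an independent standard Gaussian vector for a repeat. After permuting rows and columns,

$$M=\begin{pmatrix}I&M_1\\0&M_2\end{pmatrix}\tag{3}$$

with Gaussian blocks and $M_2$ square. So $M$ is invertible almost surely. Let $Y=[y_1,\dots,y_m]$ be its Q-factor. The next labelling is $\sigma'(j)=\tau(y_j)$.

The orthogonal complement $E_j$ of the first $j-1$ columns of $M$ is a uniformly distributed $N_j$-dimensional subspace of $\mathbb R^{U_j}$. This determines the laws of the columns.

* If $j$ is a repeat, then given the earlier columns of $M$, the vector $y_j$ is uniform on the sphere of $E_j$. Unconditionally it is uniform on $S_{U_j}$.
* If $j$ is a holder with label $b$ and $d_j=0$, then $y_j=e_b$.
* If $j$ is a holder with label $b$ and $d_j\ge1$, then $y_j$ is the normalised projection of $e_b$ on $E_j$. Thus

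$$y_j=\cos\theta\,e_b+\sin\theta\,u,\qquad\tan^2\theta=\chi^2_{d_j}/\chi^2_{N_j},\tag{4}$$

where $u$ is uniform on $S_{U_j\setminus\{b\}}$, and $u$ and the two chi-squared variables are independent.

By (H), $\sigma'$ is defined almost surely. This gives a Markov chain $\sigma_0,\sigma_1,\dots$, in which permutations are absorbing.

**Proposition 4.5** *There is a $\gamma$ depending only on $\rho$ such that, for every $\sigma_0$,*

$$\mathbb P(\sigma_k\text{ is not a permutation})\le2^{-k}m^{\gamma+1}16^D .$$

PROOF. Define

$$W_j=N_j^\gamma\,16^{H(U_j)},\qquad\Phi(\sigma)=\sum_{j\text{ a repeat}}W_j .$$

We have $\Phi\le m^{\gamma+1}16^D$, and $\Phi\ge1$ unless $\sigma$ is a permutation. It therefore suffices to prove $\mathbb E\Phi(\sigma')\le\Phi(\sigma)/2$. Primed quantities refer to $\sigma'$, and $\Phi$ stands for $\Phi(\sigma)$.

Put $\nu=\rho^2/128$. Let $J_0$ be the first $j$ with $d_j>\nu N_j$, or $m+1$ if there is none. Let $J$ be the smaller of $J_0$ and the first holder whose label changes, if any. Holders before $J$ keep their labels, so

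$$U_j'\subset U_j\quad(j\le J),\qquad U_j'\subset U_J\quad(j\ge J).\tag{5}$$

We split the repeats of $\sigma'$ into three groups.

*Columns $j\ge J$.* Suppose that $J\le m$. Then $d_J\ge1$, and each of the $d_J$ repeats of $\sigma$ before $J$ has weight at least $(N_J+1)^\gamma16^{H(U_J)}$. By (5),

$$\sum_{j\ge J}W_j'\le16^{H(U_J)}\frac{(N_J+1)^{\gamma+1}}{\gamma+1}\le\frac{2N_J}{\gamma\,d_J}\,\Phi .$$

If $J=J_0$, this is at most $2\Phi/(\gamma\nu)$. By (4), a holder $j<J_0$ changes its label with probability at most

$$\mathbb E\exp\frac{\chi^2_{d_j}-\rho^2\chi^2_{N_j}}4=2^{d_j/2}\Big(1+\frac{\rho^2}2\Big)^{-N_j/2}\le e^{-\rho^2N_j/12}.\tag{6}$$

The expected contribution of this group is thus at most

$$\frac2\gamma\Big(\frac1\nu+\sum_{N\ge1}Ne^{-\rho^2N/12}\Big)\Phi .$$

Choose $\gamma$ so that this is at most $\Phi/8$.

*Repeats $i<J$ that remain repeats.* Fix a repeat $i<J_0$. The event $i<J$ and the set $Z=U_i\setminus U_i'$ are determined by the first $i-1$ columns of $M$. On that event $W_i'\le W_i$, and $i$ remains a repeat exactly when $\sigma'(i)\in Z$.

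If $\pi_{U_i}(Z)\ge1/16$, then (1) gives $W_i'\le W_i/16$. Otherwise the conditional probability that $\sigma'(i)\in Z$ is at most $1/16+\sum_a|p_a(E_i)-p_a|$, where the partition is that of $S_{U_i}$ into basins. By Lemma 4.4 the sum has expectation at most $\sqrt{2\nu}\le1/8$; it vanishes if $d_i=0$. The expected contribution of $i$ is therefore at most

$$\Big(\frac1{16}+\frac1{16}+\frac18\Big)W_i=\frac{W_i}4 .$$

*Holders $j<J$ that become repeats.* Holders before $J$ keep distinct labels. So $\sigma(j)=\sigma'(i)$ for some repeat $i<j$ of $\sigma$, and we charge $W_j'$ to $i$. Each $i$ is charged at most once. We have $U_j'\subset U_j\setminus\{\sigma(j)\}=U_{j+1}\subset U_i$. Hence the charge is at most $W_i$, and by (1) it is at most $W_i/16$ unless

$$\pi_{U_i}(U_i\setminus U_{j+1})<1/16 .$$

The sets $U_i\setminus U_{j+1}$ are nonrandom and increase with $j$. In the exceptional case, $\sigma'(i)$ lies in the largest of them that has measure below $1/16$. Since $\sigma'(i)$ has law $\pi_{U_i}$, this has probability below $1/16$. The expected charge is thus at most $W_i/8$.

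Adding the three groups gives $\mathbb E\Phi(\sigma')\le(1/8+1/4+1/8)\Phi$. □

### 4.3. The QR version

PROOF OF THEOREM 4.1. Put $\sigma_0(j)=\tau(x_j^{(0)})$. For a suitable $C_\rho$, Proposition 4.5 shows that $\sigma_{T-1}$ is a permutation with probability at least $1-\delta/2$. We couple the algorithm to this chain.

The vectors $y_j$ have finitely many possible laws, all concentrated on $\bigcup_aB_a$. Choose a compact $\mathcal K\subset\bigcup_aB_a$ containing the initial columns, and a number $K\ge1$, so that a union bound gives the following with probability at least $1-\delta/2$. Throughout the first $T$ sweeps,

$$y_j\in\mathcal K\ \text{ for all }j,\qquad\|M^{-1}\|\le K,\qquad\|\Gamma\|\le K.\tag{7}$$

The basins are disjoint and open, so each $\mathcal K\cap B_a$ is compact. Decrease $\omega$ until its closed $\omega$-neighbourhood in the sphere lies in $B_a$. A fixed iterate of $\psi$ maps this neighbourhood, up to sign, into a small open ball about $e_a$ on which $\pm\psi$ contracts by $1/4$. For small $\varepsilon$ the same holds for $\hat\psi$, with factor $1/2$ and a fixed point $u_a=e_a+O(\varepsilon)$. Thus, for $r\ge r_0(\eta)$,

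$$\min_\pm\|\hat\psi^r(x)\pm u_{\tau(y)}\|\le\eta^2\qquad\text{if }y\in\mathcal K\text{ and }\min_\pm\|x\pm y\|\le\omega .\tag{8}$$

Suppose that the current columns are, up to sign, within $\omega$ of points of $\mathcal K$ with labels $\sigma$. By (8), after sign changes determined by the past, the columns of $\widehat X$ are

$$v_j=u_{\sigma(j)}+\eta(\xi_j+z_j),\qquad\|z_j\|\le\eta .\tag{9}$$

The $z_j$ are determined by the past, and the $\xi_j$ are new independent standard Gaussian vectors.

Let $j$ be a repeat, and let $\mathcal I$ be the set of earlier columns with the same label, with $l=|\mathcal I|$. Replace $v_j$ by

$$\frac{v_j-l^{-1}\sum_{i\in\mathcal I}v_i}{\eta\sqrt{1+1/l}}.$$

Doing this for all repeats multiplies the matrix on the right by an upper triangular matrix with positive diagonal. The Q-factor is unchanged.

The vector $u_{\sigma(j)}$ cancels exactly, so the sampling error need not be smaller than $\eta$. The new column is within $2\eta$ of the same combination of the $\xi_i$ without the factor $1/\eta$. These combinations have orthonormal coefficient vectors, so they are independent standard Gaussian vectors. Use them as the Gaussian columns of $M$. The modified matrix is then $M+\Delta$, where under (7)

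$$\|\Delta\|_F\le\sqrt m\,\big(\max_a\|u_a-e_a\|+3K\eta\big).$$

Along a path of invertible matrices $M=QR$, the matrix $Q^\top\dot Q$ is skew and has the same strictly lower triangle as $Q^\top\dot MR^{-1}$. Thus $\|\dot Q\|_F\le\sqrt2\,\|\dot M\|_F\|M^{-1}\|$. If $K\|\Delta\|_F\le1/2$, integration shows that, up to column signs,

$$\|X^{(k+1)}-Y\|_F\le3K\|\Delta\|_F.\tag{10}$$

For small $\eta_0$ this is at most $\omega$, and the induction continues with $\sigma'$. If (7) ever fails, continue the chain with independent randomness. When (7) holds throughout and $\sigma_{T-1}$ is a permutation, the last $Y$ is a permutation matrix, and (10) proves the theorem. □

PROOF OF THEOREM 4.2. The first assertion follows from Lemma 3.2 and the uniform choice of $\rho$. For the second we make (7) and (8) explicit.

Take $\mathcal K=\{x:t(x)\le1-2\mu\}$. For a uniform vector on $S_U$, the ratio of two coordinates in $U$ is Cauchy, so the logarithm of its modulus has bounded density. The same holds in (4) for two coordinates other than $b$. For a ratio involving $b$, the logarithm contains the independent summand $\pm\frac12\log\chi^2_{N_j}$, whose density is at most $C\sqrt m$. Hence each initial column, and each $y_j$, lies outside $\mathcal K$ with probability at most $Cm^{5/2}\mu$.

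In (3), the norm of a row of $M_2^{-1}$ is the reciprocal of the distance from one column of $M_2$ to the span of the others. That distance is distributed as the modulus of a standard Gaussian. Therefore $\mathbb P(\|M_2^{-1}\|>z)\le m^{3/2}/z$. Also $\|M^{-1}\|\le1+(1+\|M_1\|)\|M_2^{-1}\|$, while $\mathbb E\|M_1\|_F^2$ and $\mathbb E\|\Gamma\|_F^2$ are at most $m^2$.

Since $T=O(\log m)$, we can take $1/\mu$ and $K$ to be fixed powers of $m$. Moving a point of $\mathcal K$ by at most $c\mu/\sqrt m$ preserves its label and keeps $t\le1-\mu$. Replace $\omega$ by $c\omega\mu/\sqrt m$. Lemma 3.1 with $\zeta=\eta^2$ then gives (8), and the right side of (10) is small enough for $\eta_0$ as stated. □

**Remark 4.6** The order $\log m$ in Theorem 4.1 cannot be improved. Take Example B with $m$ large. Let $X^{(0)}$ be a generic orthogonal matrix close to the one with columns

$$\tfrac12(\sqrt2e_1+e_2+e_3),\quad\tfrac12(\sqrt2e_1-e_2-e_3),\quad\tfrac1{\sqrt2}(e_2-e_3),\quad e_4,\dots,e_m .$$

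Column 2 is then the only repeat. Suppose that exactly one column with $N_j\ge\sqrt m$ is a repeat, and that it has $N_j=N$. By (6), the holders in this range keep their labels except with probability $me^{-c\sqrt m}$. The repeat chooses uniformly among $N$ labels. So $N$ is replaced by a uniform element $N'$ of $\{0,\dots,N-1\}$, as long as $N'\ge\sqrt m$.

We have $\mathbb E\log(N/\max(N',1))\le2$. By Markov's inequality, a repeat with $N_j\ge\sqrt m$ survives $\lfloor\frac1{20}\log m\rfloor$ steps with probability at least $3/4-o(1)$. By the coupling, the algorithm then still has a column close to a random mixture of at least $\sqrt m$ sources.

### 4.4. The polar version

PROOF OF THEOREM 4.3. Let $\sigma(j)=\tau(x_j^{(0)})$, let $k_a$ be the number of columns with label $a$, and let $F=\{a:k_a=0\}$. Put $b=1/(4\Lambda^2)$. We first show that, with probability tending to one,

$$\max_ak_a\le2m^{1-b},\qquad|F|\ge m/3.\tag{11}$$

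Each row and each column of $X^{(0)}$ is distributed as $g/\|g\|$, with $g$ a standard Gaussian vector. Except with probability $e^{-m^c}$, we have $m/2\le\|g\|^2\le3m/2$ and $\max_ig_i^2\ge\frac32\log m$. So every column has an entry whose square is at least $(\log m)/m$. Then $\sigma(j)=a$ implies $x_{aj}^2\ge(\log m)/(\Lambda^2m)$.

Representing row $a$ as $g/\|g\|$, this requires $g_j^2\ge(\log m)/(2\Lambda^2)$. These events are independent, each with probability at most $m^{-b}$. Chernoff's bound gives the first part of (11), with failure probability at most $e^{-m^c}$ for large $m$. It also gives $\pi_{[m]}(a)=\mathbb Ek_a/m\le3m^{-b}$.

Given its predecessors, column $j$ is uniform on the sphere of a uniformly distributed subspace of dimension $m-j+1$. For $j\le0.99m$, the second bound of Lemma 4.4 shows that the conditional law of its label is at expected total variation distance $o(1)$ from $\pi_{[m]}$, uniformly in $j$. Coupling one column at a time, we match these labels to independent samples from $\pi_{[m]}$ with $o(m)$ expected disagreements.

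By concavity, the number of distinct values among the independent samples has mean at most $m(1-(1-1/m)^{0.99m})\le0.63m$ for large $m$. By the Efron-Stein inequality its variance is at most $m$. Thus $\sigma$ takes at most $0.64m+o(m)$ values with probability tending to one. This proves (11).

As in the proof of Theorem 4.2, the initial columns satisfy the margin condition of Lemma 3.1 with probability tending to one. Condition on this and on (11). We show that the labels persist.

Suppose the current columns have labels $\sigma$ and satisfy the margin condition. After sign changes, which commute with taking the polar factor, $\widehat X$ has the columns (9). Let $X$ be its polar factor.

*Rows outside $F$.* Put $S=[e_{\sigma(1)},\dots,e_{\sigma(m)}]$, so that $SS^\top=\operatorname{diag}(k_a)$. Except with probability $2e^{-m/2}$ we have $\|\Gamma\|\le3\sqrt m$. For $C$ large this gives $\|\widehat X-S\|\le m^{-6}$.

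For positive semidefinite matrices, $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. Applying this to $\widehat X=(\widehat X\widehat X^\top)^{1/2}X$ gives, for large $m$,

$$\|\operatorname{diag}(\sqrt{k_a})\,X-S\|\le m^{-2}.$$

So the part of $x_j$ outside $F$ is within $m^{-2}$ of $k_{\sigma(j)}^{-1/2}e_{\sigma(j)}$.

*Rows in $F$.* Let $\mathcal U=\operatorname{span}\{u_a:a\notin F\}$, and let $P$ project on $\mathcal U^\perp$, which has dimension $|F|$. Every $v\in\mathbb R^F$ with $\|v\|\le1$ satisfies $\|v-Pv\|\le C\sqrt m\,\varepsilon\le m^{-2}$.

Suppose first that all $z_j$ in (9) vanish. Then the law of $\widehat X$, and hence that of $X$, is invariant under left multiplication by orthogonal maps fixing $\mathcal U$ pointwise. So $Px_j$ is isotropic in $\mathcal U^\perp$ and has norm at most one. For $v$ determined by the past, the spherical cap bound gives

$$\mathbb P(|v^\top Px_j|>\alpha)\le2e^{-|F|\alpha^2/2}.$$

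In general the $z_j$ shift the Gaussian matrix by at most one in the Frobenius norm. By Cauchy-Schwarz applied to the likelihood ratio, such a shift raises a probability $p$ to at most $\sqrt{ep}$.

Take $\alpha=(2m^{1-b})^{-1/2}/(4\Lambda)$, so that $|F|\alpha^2\ge cm^b$. Apply the bound to every $j$, with $v=e_a$ for each $a\in F$, and with $v$ equal to the $F$-part of the previous $j$-th column. Except with probability $Cm^2e^{-cm^b}$, all these vectors satisfy

$$|v^\top x_j|\le\alpha+m^{-2}.\tag{12}$$

*Conclusion.* By (11), the entry of $x_j$ in row $\sigma(j)$ is at least $4\Lambda\alpha-m^{-2}$. All other entries have modulus at most $\alpha+m^{-2}$. Thus $x_j$ again has label $\sigma(j)$, and $t(x_j)\le1/2$. The induction continues, and a union bound covers $\exp(m^{b/2})$ sweeps.

Since $b\le1/4$, assertion (a) follows from (12). The number of repeats equals $|F|$, so at least $m/3$ columns have $k_{\sigma(j)}\ge2$. For these columns and $k\ge1$, the two row estimates give

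$$|x_j^{(k)\top}x_j^{(k+1)}|\le1/k_{\sigma(j)}+o(1)<1/\sqrt2 .$$

This is (b). □
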